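\documentclass[reprint]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\I}{\mathds{1}}
\newcommand{\dC}{\mathds{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\md}{\mathrm{d}}

\begin{document}

\title{Single-Copy Formula for the Many-Copy Limit of\\
Rank-Constrained Packing Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimizations over pure states, unitaries, and channels with few Kraus operators
are semidefinite programs with a rank constraint. They are NP-hard, and on many
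copies of a system collective solutions can beat product solutions by an
exponential factor. We determine the many-copy limit of all such programs of
packing type. These have a positive semidefinite objective and finitely many
constraints $\Lambda_i(\rho)\le Y_i$, with $Y_i$ positive definite and
$\Lambda_i$ a completely positive map that annihilates no state. For $n$ copies
and rank at most $k^n$, the optimum equals $\gamma^n$ up to a factor polynomial
in $n$, where $\gamma$ is an infimum over matrix polynomials acting on a single
copy. For the fully entangled fraction we obtain a finite-dimensional formula.
It shows that all tensor powers of a bipartite state $X$ escape fidelity-based
entanglement witnesses if and only if
$X\le\sigma^{1-\theta}\otimes\tau^{\theta}$ for some states $\sigma,\tau$ and
some $\theta\in[0,1]$. The general formula answers the same question for genuine
multipartite entanglement. Finally, the second level of the hierarchy of Yu,
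Simnacher, Nguyen, and G\"uhne, with partial-transpose constraints, approximates
every packing problem within a logarithmic factor, and so has the exact
many-copy rate.
\end{abstract}

\maketitle

\section{Introduction}

Information theory usually judges a resource by what can be done with many
copies of it. An optimization problem then turns into a sequence of problems of
exponentially growing size, and the quantity of interest is the growth rate of
their values. Such a rate is easy to define. The difficult part is to express it
in terms of one copy, because without such an expression it is hard to exclude
that more copies would do better.

This difficulty is particularly visible for semidefinite programs (SDPs) with a
rank constraint. Yu, Simnacher, Nguyen, and G\"uhne related these programs to
separable states and derived a complete hierarchy of SDP relaxations \cite{Yu}.
One of their applications concerns faithful entanglement, meaning entanglement
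that is detected by the fidelity with some pure state \cite{Weilenmann}. A state
on $\dC^d\otimes\dC^d$ is faithful exactly when its fully entangled fraction,
the largest overlap with a maximally entangled state, exceeds $1/d$
\cite{Guehne}. Approximating this fraction within any constant factor below two
is NP-hard \cite{BRS}. Moreover, a tensor power of an unfaithful state can be
faithful \cite{Weilenmann}. Hence even an exact solution for one copy does not
tell whether fidelity measurements will ever reveal the entanglement of a
source.

In this paper, we solve the many-copy problem for rank-constrained SDPs of
packing type. Any finite number of matrix constraints is allowed, and they need
not commute. The idea is to let the objective depend analytically on a complex
parameter, and to bound it at each point of the unit circle with only one
constraint, which may change along the circle. Every such choice gives a bound
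that is valid for all numbers of copies at once. Our main theorem states that
these bounds are exact, up to a factor polynomial in the number of copies.

As a first application, we characterize the bipartite states that become
faithful on many copies. Here the answer reduces to a one-parameter family of
convex programs, so the limit is easier to compute than the single-copy value.
Next, we treat fidelity witnesses for genuine multipartite entanglement, where
the constraints involve overlapping marginals. We also prove a worst-case
guarantee for the second level of the hierarchy, whose accuracy was observed
numerically in Ref.~\cite{Yu}.

Some special cases were understood before. With a single constraint and no rank
bound the value is multiplicative, as is familiar from the conditional
min-entropy \cite{KRS} and from product rules for SDPs \cite{Mittal}. The
closest earlier work is that of Frenkel, Mosonyi, Vrana, and Weiner \cite{FMVW}.
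In our language, they settled the case of two scalar constraints, and that of
commuting ones, by means of weighted geometric means. We show that geometric
means already fail for three scalar constraints on a qubit. As for methods, our
upper bound follows the complex interpolation of families of norms \cite{CCRSW}.
The matching lower bound combines theorems of Poletsky \cite{Poletsky} and of
Ohsawa and Takegoshi \cite{OT} with the postselection technique \cite{CKR} and
with randomized rounding in the style of Nemirovski and So \cite{Nemirovski,So}.

Section~\ref{sec:main} develops the single-copy formula and its consequence for
the hierarchy. Section~\ref{sec:examples} contains the applications, and
Sec.~\ref{sec:conclusion} lists open problems. The longer proofs are given in
the appendices.

\section{Rank-constrained SDP on many copies}\label{sec:main}

By a packing problem we mean the optimization
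\begin{equation}
  \begin{aligned}
    \xi=\max_\rho~~&\Tr(X\rho)\\
    \mathrm{s.t.}~~&\Lambda_i(\rho)\le\I,\quad i=1,\dots,m,\\
    &\rho\ge0,~\rank(\rho)\le k.
  \end{aligned}
  \label{eq:packing}
\end{equation}
The matrices $\rho$ and $X$ act on a finite-dimensional complex Hilbert space
$\cH$. Throughout, we assume that $X\ge0$ is nonzero, that $k\ge1$ is a real
number, and that each $\Lambda_i$ is completely positive with
$\Lambda_i^*(\I)>0$, where the star denotes the adjoint map. The last condition
says that $\Lambda_i$ annihilates no state, and it holds for every channel. A
constraint $\Lambda_i(\rho)\le Y_i$ with $Y_i>0$ takes the above form after
conjugation with $Y_i^{-1/2}$.

The $n$-copy problem has the data $X^{\otimes n}$, $\Lambda_i^{\otimes n}$, and
$k^n$, and we denote its value by $\xi^{(n)}$. For $k=1$ it is an optimization
over all vectors in $\cH^{\otimes n}$, including those entangled across the
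copies.

\subsection{Removing the rank constraint}

Given a Kraus representation $\Lambda(\rho)=\sum_aK_a\rho K_a^\dagger$, the
complementary map is defined by
\begin{equation}
  [\Lambda^c(\rho)]_{ab}=\Tr(K_a\rho K_b^\dagger).
\end{equation}
We fix Kraus representations of all $\Lambda_i$, and let $D$ be a common upper
bound on $\dim\cH$, the output dimensions, and the numbers of Kraus operators.

For an input of rank one, the outputs of $\Lambda$ and $\Lambda^c$ have the same
nonzero eigenvalues. A feasible point of Eq.~\eqref{eq:packing} is a sum of at
most $k$ feasible points of rank one, and so it satisfies
$\Lambda_i^c(\rho)\le k\I$. We therefore introduce the $2m$ maps
\begin{equation}
  \Gamma_i=\Lambda_i,\qquad\Gamma_{m+i}=\Lambda_i^c/k,
\end{equation}
and the SDP
\begin{equation}
  \eta=\max\{\Tr(X\rho)\mid\rho\ge0,~\Gamma_j(\rho)\le\I\text{ for all }j\}.
  \label{eq:eta}
\end{equation}
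The complementary constraints capture the rank bound up to a logarithmic factor.

\begin{lemma}\label{lem:round}
  Every packing problem satisfies $\xi\le\eta\le8\ln(26mDk)\,\xi$.
\end{lemma}

This is a variant of the rounding arguments in Refs.~\cite{Nemirovski,So}, and
we prove it in Appendix~\ref{app:round}. For the fully entangled fraction, the
noncommutative Grothendieck inequality gives the factor two
\cite{Haagerup,NRV}.

Taking complements commutes with tensor powers. Thus the relaxation
$\eta^{(n)}$ of the $n$-copy problem has the constraints
$\Gamma_j^{\otimes n}(\rho)\le\I$, and Lemma~\ref{lem:round} gives
\begin{equation}
  \xi^{(n)}\le\eta^{(n)}\le O(n)\,\xi^{(n)}.
  \label{eq:sandwich}
\end{equation}
This does not yet determine the rate, since $\eta$ is not multiplicative either.

\subsection{The single-copy formula}

If only the $j$th constraint is kept, we obtain for any objective $A\ge0$ the
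value
\begin{equation}
  \begin{aligned}
    \eta_j(A)&=\max\{\Tr(A\rho)\mid\rho\ge0,~\Gamma_j(\rho)\le\I\}\\
    &=\min\{\Tr(Y)\mid Y\ge0,~A\le\Gamma_j^*(Y)\}.
  \end{aligned}
  \label{eq:single}
\end{equation}
The two lines agree because both programs are strictly feasible. Let $\rho$ be
feasible for $\eta^{(n)}$. The inequality $A\le\Gamma_j^*(Y)$ passes to tensor
powers, so $\Tr(A^{\otimes n}\rho)\le
\Tr[Y^{\otimes n}\Gamma_j^{\otimes n}(\rho)]\le(\Tr Y)^n$. Hence
\begin{equation}
  \Tr(A^{\otimes n}\rho)\le\min_j\eta_j(A)^n\quad\text{for all }A\ge0.
  \label{eq:crude}
\end{equation}

Inserting $A=X$ gives a bound that is in general not tight. To improve it, we
take a polynomial $F(z)=\sum_\ell F_\ell z^\ell$ whose coefficients are matrices
on $\cH$, with $F(0)=X^{1/2}$. On the unit circle it defines the objectives
\begin{equation}
  X_t=F(e^{it})^\dagger F(e^{it}).
\end{equation}
The function $z\mapsto\ln\norm{F(z)^{\otimes n}\rho^{1/2}}_2^2$ is subharmonic,
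being the logarithm of the squared norm of an analytic function. Its value at
the origin is therefore at most its mean over the circle,
\begin{equation}
  \ln\Tr(X^{\otimes n}\rho)\le
  \int_0^{2\pi}\frac{\md t}{2\pi}\,\ln\Tr(X_t^{\otimes n}\rho).
\end{equation}
Applying Eq.~\eqref{eq:crude} separately for each $t$, we find
$\eta^{(n)}\le\gamma^n$, where
\begin{equation}
  \gamma=\inf_F\,\exp\int_0^{2\pi}\frac{\md t}{2\pi}\,
  \ln\min_{1\le j\le2m}\eta_j(X_t)
  \label{eq:gamma}
\end{equation}
and the infimum runs over all such polynomials. Our main result is that no
better rate bound exists.

\begin{theorem}\label{thm:main}
  For every packing problem~\eqref{eq:packing} there is a constant $c>0$ such
  that, for all $n\ge1$,
  \begin{equation}
    c\,n^{-7D^2}\gamma^n\le\xi^{(n)}\le\eta^{(n)}\le\gamma^n.
    \label{eq:main}
  \end{equation}
  In particular, $\lim_{n\to\infty}(\xi^{(n)})^{1/n}=\gamma$.
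\end{theorem}

The first inequality is proved in Appendix~\ref{app:main} in three steps. First,
$\ln\gamma$ is a plurisubharmonic function of the starting point $F(0)$. Second,
such a function is approximated by logarithms of homogeneous polynomials in the
entries of a matrix. Third, a homogeneous polynomial of degree $n$ can be
converted into a feasible solution on $n$ copies.

Thus the limit is enclosed from both sides. Each polynomial $F$ certifies an
upper bound through single-copy SDPs, while $\frac1n\ln\xi^{(n)}$ approaches
$\ln\gamma$ from below with error $O(\ln n/n)$. The degree of $F$ is not
bounded, and we do not claim an efficient algorithm for the general case.

\subsection{Accuracy of the second level of the hierarchy}

Let $k$ be an integer. To bring Eq.~\eqref{eq:packing} into the normalized form
of Ref.~\cite{Yu}, we multiply $X$ and the $\Lambda_i$ by a common constant so
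that all feasible points have trace at most one. We then add one dimension on
which $X$ and all Kraus operators vanish, and require $\Tr(\rho)=1$. This does
not change the value.

The second level \cite[Sec.~IV\,A]{Yu} optimizes over symmetric states $\Phi$ of
two parties, each of which holds the system and a purifying space $\dC^k$. The
constraints are
\begin{equation}
  W_i:=\I\otimes\Phi_2-(\widetilde\Lambda_i\otimes\mathrm{id})(\Phi)\ge0,
\end{equation}
where $\Phi_2$ is the marginal of the second party, and $\widetilde\Lambda_i$
discards $\dC^k$ before applying $\Lambda_i$. We denote by $\xi_2^T$ the value
obtained when $\Phi$ and all $W_i$ are also required to have a positive partial
transpose.

\begin{corollary}\label{cor:level}
  For a packing problem with integer $k$,
  \begin{equation}
    \xi\le\xi_2^T\le\eta\le8\ln(26mDk)\,\xi.
  \end{equation}
  On $n$ copies, the value of the second level equals $\gamma^n$ up to a factor
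  polynomial in $n$.
\end{corollary}

The proof is in Appendix~\ref{app:round}. Simply dropping the rank constraint
gives no such guarantee. For $X=\I\otimes\ket0\bra0$ on $\dC^d\otimes\dC^d$,
with the constraint $\Tr_B(\rho)\le\I$ and $k=1$, it raises the value from $1$
to $d$.

\section{Examples}\label{sec:examples}

We begin with a bipartite problem, for which $\gamma$ has a finite-dimensional
expression. We then turn to problems with noncommuting constraints.

\subsection{Unitary and low-rank channels}

For $X\ge0$ on $\cH_A\otimes\cH_B=\dC^d\otimes\dC^d$, let $f_k(X)$ be the value
of Eq.~\eqref{eq:packing} with the single constraint $\Tr_B(\rho)\le\I$. Write
$\rho=\sum_{s\le k}\ket{\psi_s}\bra{\psi_s}$ with
$\ket{\psi_s}=\sqrt d\,(E_s^\dagger\otimes\I)\ket{\phi^+}$, where $\ket{\phi^+}$
is maximally entangled. The constraint becomes $\sum_sE_s^\dagger E_s\le\I$.
Since the objective is convex in the $E_s$, the maximum is attained at an
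extreme point, where equality holds. Consequently,
\begin{equation}
  f_k(X)=d\,\max_{\mathcal E}\,
  \bra{\phi^+}(\mathcal E\otimes\mathrm{id})(X)\ket{\phi^+},
\end{equation}
where $\mathcal E$ runs over the channels with at most $k$ Kraus operators. In
particular, $f_1(X)/d$ is the fully entangled fraction.

For $\theta\in[0,1]$ we define
\begin{equation}
  G_\theta(X)=\min\{c\mid X\le c\,\sigma^{1-\theta}\otimes\tau^\theta\},
  \label{eq:G}
\end{equation}
where the minimum is also taken over states $\sigma$ and $\tau$, and a zeroth
power means $\I$.

\begin{theorem}\label{thm:bipartite}
  For every nonzero $X\ge0$ on $\dC^d\otimes\dC^d$ and every real $k\ge1$,
  \begin{equation}
    \lim_{n\to\infty}f_{k^n}(X^{\otimes n})^{1/n}
    =\min_{0\le\theta\le1}k^\theta G_\theta(X).
    \label{eq:bipartite}
  \end{equation}
\end{theorem}

Appendix~\ref{app:bipartite} gives a direct proof. Weights of the form
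$\sigma^{1-\theta}\otimes\tau^\theta$ are known from the interpolation of row
and column operator spaces \cite{Pisier}, and a similar minimum over $\theta$
describes the asymptotic slice rank of tensors \cite{CVZ}.

In terms of Schatten norms, $G_\theta(X)$ is the minimum of
$\norm P_{1/(1-\theta)}\norm Q_{1/\theta}$ over all $P,Q\ge0$ with
$X\le P\otimes Q$. Comparing these norms gives
\begin{equation}
  |\ln G_\theta(X)-\ln G_{\theta'}(X)|\le|\theta-\theta'|\ln d.
  \label{eq:Lipschitz}
\end{equation}
For $k\ge d$ the minimum in Eq.~\eqref{eq:bipartite} is therefore attained at
$\theta=0$, and we recover the operational meaning of the conditional
min-entropy \cite{KRS}. Furthermore, for a rational $\theta=p/q$, the condition
$X\le A^{1-\theta}\otimes B^\theta$ can be written with $O(\log q)$ linear
matrix inequalities of size $2d^2$ \cite{FS}. Minimizing $\Tr A=\Tr B$ under
this condition yields $G_\theta(X)$. Hence $O(\varepsilon^{-1}\ln d)$ SDPs of
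polynomial size determine the limit up to a relative error $\varepsilon$.

\subsection{Faithful entanglement}

Now let $X$ be a state. The fidelity witness of a unit vector $\ket\psi$ detects
$X$ if $\bra\psi X\ket\psi>\norm{\psi_A}_\infty$, where $\psi_A$ is the reduced
state. So $X$ is faithful exactly when $f_1(X)>1$, and
Theorems~\ref{thm:main} and~\ref{thm:bipartite} give the following dichotomy.

\begin{corollary}\label{cor:faithful}
  Let $X$ be a state on $\dC^d\otimes\dC^d$. If
  \begin{equation}
    X\le\sigma^{1-\theta}\otimes\tau^\theta
    \label{eq:criterion}
  \end{equation}
  for some states $\sigma,\tau$ and some $\theta\in[0,1]$, then $X^{\otimes n}$
  is unfaithful for every $n$. Otherwise, $X^{\otimes n}$ is faithful for all
  sufficiently large $n$.
\end{corollary}

For instance, Ref.~\cite[Sec.~III\,A]{Yu} uses the second level to certify that
a certain state with $d=4$ is unfaithful. The first-level value $0.25063$
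reported there gives $\gamma\ge\eta>1$, so this state becomes faithful on many
copies.

The intermediate values of $\theta$ cannot be omitted. Let
$\alpha=\diag(\frac23,\frac16,\frac16)$, and let $X$ consist of a two-qubit Bell
state together with a qutrit in the state $\alpha$ on each side. Then
Eq.~\eqref{eq:criterion} holds with $\theta=\frac12$ and
$\sigma=\tau=\I_2\otimes\alpha^2$. On the other hand,
$\rho=2\ket{\phi^+}\bra{\phi^+}\otimes\I_3\otimes\ket0\bra0$ satisfies
$\Tr_B(\rho)=\I$ and $\Tr(X\rho)=\frac43$. By symmetry, $G_0=G_1\ge\frac43$.

Nor does any fixed number of copies decide the question, even for $d=9$. Let
$\beta=\diag(\frac12,\frac12,0)$ and $X=\ket\phi\bra\phi\otimes\beta\otimes\alpha$,
with $\beta$ on side $A$ and $\alpha$ on side $B$. Here $\ket\phi$ is a
two-qutrit state whose Schmidt coefficients sum to $\sqrt w$, with $w\in[1,3]$.
Viewing vectors as matrices, the partial inner product with $\ket\phi$ maps the
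unit ball of the operator norm onto the ball of radius $\sqrt w$. Thus
$f_1(X^{\otimes n})=w^nb_n$, where $b_n=f_1[(\beta\otimes\alpha)^{\otimes n}]$
is the mean of the $2^n$ largest eigenvalues of $\alpha^{\otimes n}$.
Theorem~\ref{thm:bipartite} gives
\begin{equation}
  b:=\lim_{n\to\infty}b_n^{1/n}
  =\min_\theta2^{-\theta}\norm\alpha_{1/\theta}\in[\tfrac5{12},\tfrac12].
\end{equation}
H\"older's inequality is strict here, so $b_n<b^n$ for every $n$. Given $n_0$,
we choose $w$ slightly above $1/b$. Then $X^{\otimes n}$ is unfaithful for
$n\le n_0$ and faithful for large $n$.

The value of $\gamma$ also measures how much entanglement fidelity witnesses can
certify. Such a witness proves that the Schmidt number of $X^{\otimes n}$
exceeds $r$ if $\bra\psi X^{\otimes n}\ket\psi>s$, where $s$ is the sum of the
$r$ largest eigenvalues of $\psi_A$. This is possible whenever
$r<f_1(X^{\otimes n})$. Conversely, splitting off the $r$ leading Schmidt terms
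of $\ket\psi$ shows that detection requires
\begin{equation}
  \sqrt s<\sqrt{s\norm X_\infty^n}+\sqrt{sf_1(X^{\otimes n})/r}.
\end{equation}
Hence, if $X$ is not pure and $\gamma>1$, the largest Schmidt number that can be
certified is $\gamma^n$ up to a polynomial factor.

\subsection{Genuine multipartite entanglement}

Let $X$ be a state of any number of finite-dimensional parties. A fidelity
witness detects genuine multipartite entanglement if
$\bra\psi X\ket\psi>\max_S\norm{\psi_S}_\infty$, where $S$ runs over the
nonempty proper subsets of the parties \cite{Bourennane}. The search for such a
witness is a packing problem with $k=1$, whose maps $\Lambda_S$ are the partial
traces over $S^c$. This family already contains its complementary maps. The
single-constraint values are $\eta_S(A)=\exp[-H_{\min}(S^c|S)_A]$, where the
conditional min-entropy is taken with natural logarithms and without normalizing
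$A$. Theorem~\ref{thm:main} now reads as follows.

\begin{corollary}\label{cor:GME}
  For a multipartite state $X$, define
  \begin{equation}
    H=\sup_F\int_0^{2\pi}\frac{\md t}{2\pi}\,\max_SH_{\min}(S^c|S)_{X_t},
  \end{equation}
  with $F$ as in Eq.~\eqref{eq:gamma}. If $H\ge0$, no fidelity witness detects
  genuine multipartite entanglement in any $X^{\otimes n}$. If $H<0$, such a
  witness exists for all sufficiently large $n$.
\end{corollary}

\subsection{Inequalities between tensor powers}

Scalar constraints $\Lambda_i(\rho)=\Tr(A_i\rho)$ lead to a question that arises
in composite hypothesis testing \cite{FMVW}.

\begin{corollary}\label{cor:powers}
  Let $X\ge0$ be nonzero and $A_1,\dots,A_m>0$. Then
  $X^{\otimes n}\le\sum_iA_i^{\otimes n}$ holds for all $n$ if and only if
  \begin{equation}
    \inf_F\int_0^{2\pi}\frac{\md t}{2\pi}\,
    \ln\min_i\norm{F(e^{it})A_i^{-1/2}}_\infty\le0,
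    \label{eq:powers}
  \end{equation}
  with $F$ as in Eq.~\eqref{eq:gamma}.
\end{corollary}

\begin{proof}
  Take $k=1$. Then $\eta_i(F^\dagger F)=\norm{FA_i^{-1/2}}_\infty^2$, while
  $\eta_{m+i}(F^\dagger F)=\norm{FA_i^{-1/2}}_2^2$ is at least as large. So
  Eq.~\eqref{eq:powers} means $\gamma\le1$. The matrix inequalities give
  $\xi^{(n)}\le m$ and hence $\gamma\le1$. Conversely, $\gamma\le1$ gives
  $\xi^{(n)}\le1$, that is, $\bra\psi X^{\otimes n}\ket\psi\le
  \max_i\bra\psi A_i^{\otimes n}\ket\psi$ for all $\ket\psi$.
\end{proof}

For $m=2$, the maximal solutions $X$ are weighted geometric means of $A_1$ and
$A_2$ \cite{FMVW}. For $m=3$, even iterated geometric means are not enough. Let
$v_z=(1,z)$ be a row vector, let $\delta>0$ be small, and put
$A_\omega=v_\omega^\dagger v_\omega+\delta^2\I$ for the three cube roots of
unity $\omega$. Each $z$ with $|z^3-1|=\delta$ lies within $\delta$ of some
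$\omega$, and then $v_z^\dagger v_z\le2A_\omega$. For
$p(z)=v_z^{\otimes n}\ket\psi$, we apply the maximum principle to the bounded
function $p(z)^3/(z^3-1)^n$ on the region $|z^3-1|\ge\delta$. This gives
\begin{equation}
  |p(0)|^2\le(2\delta^{-2/3})^n\sum_\omega\bra\psi A_\omega^{\otimes n}\ket\psi,
\end{equation}
so $X=\frac12\delta^{2/3}\ket0\bra0$ is a solution. However, each $A_\omega$ has
determinant $2\delta^2+\delta^4$. It also has equal diagonal entries, which
means that it is invariant under complex conjugation followed by the exchange of
the two basis vectors. Weighted geometric means preserve both properties, and a
positive matrix with these properties dominates $x\ket0\bra0$ only if
$x\le\sqrt{2\delta^2+\delta^4}$.

\section{Conclusion}\label{sec:conclusion}

We have expressed the many-copy limit of every rank-constrained packing problem
in terms of a single copy. In this limit the rank bound acts only through the
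complementary maps, and the interplay of the constraints is described exactly by
analytic interpolation. This gives a complete criterion for when fidelity
witnesses detect entanglement in many copies of a state, for two parties and for
more.

Several questions remain. First, we do not know how large the degree of $F$ must
be to approximate $\gamma$ well, or whether $\gamma$ can be approximated in
polynomial time in general. Second, we have not optimized the exponent in
Eq.~\eqref{eq:main}, which governs the number of copies needed in practice.
Finally, our proofs use the packing structure. General equality constraints, as
in the pure-state marginal problem, are not covered.

\appendix

\section{Proofs of Lemma~\ref{lem:round} and Corollary~\ref{cor:level}}
\label{app:round}

Let $r=\lfloor k\rfloor$. Given vectors $\psi_1,\dots,\psi_r$ and the Kraus
operators $K_a$ of $\Lambda_i$, we denote by $Z_i$ the matrix with the columns
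$K_a\psi_s$, indexed by $(a,s)$. Then
\begin{equation}
  \Lambda_i\Big(\sum_s\ket{\psi_s}\bra{\psi_s}\Big)=Z_iZ_i^\dagger.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
  The inequality $\xi\le\eta$ was shown in the main text. For the other one, let
  $\rho=\sum_\ell\ket{e_\ell}\bra{e_\ell}$ be optimal in Eq.~\eqref{eq:eta}. Put
  $\psi_s=r^{-1/2}\sum_\ell g_{s\ell}e_\ell$ with independent standard real
  Gaussians $g_{s\ell}$, and let $\hat\rho=\sum_s\ket{\psi_s}\bra{\psi_s}$. We
  have $\E\hat\rho=\rho$ and
  \begin{equation}
    \E Z_iZ_i^\dagger\le\I,\quad
    \E Z_i^\dagger Z_i=\tfrac1r\Lambda_i^c(\rho)^T\otimes\I_r\le2\cdot\I.
  \end{equation}
  If a Gaussian matrix series $Z$ of size $d_1\times d_2$ has both of these
  second moments bounded by $v\I$, then
  $\Pr(\norm Z_\infty^2\ge L)\le(d_1+d_2)e^{-L/(2v)}$ \cite[Theorem~1.5]{Tropp}.
  Here $v=2$ and $d_1+d_2\le2Dk$. For $L=4\ln(26mDk)$, the probability that some
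  $\norm{Z_i}_\infty^2$ exceeds $L$ is thus at most $1/13$.

  The objective $Q=\Tr(X\hat\rho)$ is a positive semidefinite quadratic form in
  Gaussians, so $\E Q^2\le3(\E Q)^2$. By the Paley-Zygmund inequality,
  $Q\ge\eta/2$ with probability at least $1/12$. For some outcome, therefore,
  $\hat\rho/L$ is feasible for Eq.~\eqref{eq:packing} and has value at least
  $\eta/(2L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
  Only $\xi_2^T\le\eta$ needs a proof. Let $\Phi$ be feasible for the second
  level, and let $\varphi=\sum_s\psi_s\otimes\ket s$ be a vector of
  indeterminates. Since $\Phi$ is supported on the symmetric subspace, there is
  a linear functional $\mathcal L$ on forms of bidegree $(2,2)$ with
  $\mathcal L(\varphi\varphi^\dagger\otimes\varphi\varphi^\dagger)=\Phi$. With
  $y=\norm\varphi^2$ and $Z=Z_i$, we have
  $W_i=\mathcal L[(y-ZZ^\dagger)\otimes\varphi\varphi^\dagger]$.

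  The partial transpose condition on $\Phi$ states that $\mathcal L(|q|^2)\ge0$
  for every form $q$ of bidegree $(1,1)$. The one on $W_i$ states that
  $\mathcal L[w^\dagger(y-ZZ^\dagger)w]\ge0$ for every vector $w$ that is linear
  in $\varphi$. Hence $\mathcal L$ maps both terms on the right of the identity
  \begin{equation}
    y(y-Z^\dagger Z)=(y-Z^\dagger Z)^2+Z^\dagger(y-ZZ^\dagger)Z
  \end{equation}
  to positive semidefinite matrices, and $\mathcal L(yZ^\dagger Z)\le\I$.
  Tracing over the index $s$ gives $\Lambda_i^c(\rho)\le k\I$ for the reduced
  state $\rho=\mathcal L(y\sum_s\psi_s\psi_s^\dagger)$. The partial trace of
  $W_i\ge0$ gives $\Lambda_i(\rho)\le\I$. So the compression of $\rho$ to $\cH$
  is feasible for Eq.~\eqref{eq:eta} and has the same objective value as $\Phi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Eq.~\eqref{eq:sandwich}, it remains to show that
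$\eta^{(n)}\ge c\,n^{-6D^2}\gamma^n$. Constants below may depend on the problem,
but not on $n$. Recall that an upper semicontinuous function on $\dC^M$ is
plurisubharmonic if its restriction to every complex line is subharmonic or
identically $-\infty$. We use three known results.

(i) \emph{Poletsky's theorem} \cite{Poletsky}. Let
$\phi:\dC^M\to[-\infty,\infty)$ be upper semicontinuous. The infimum of
$\int_0^{2\pi}\phi(F(e^{it}))\,\md t/2\pi$, over all maps $F$ analytic near the
closed unit disc with $F(0)=x$, is a plurisubharmonic function of $x$ or is
identically $-\infty$. By Taylor approximation and Fatou's lemma, polynomial
maps give the same infimum.

(ii) \emph{Ohsawa-Takegoshi extension from a point} \cite{OT,Demailly}. For each
ball $\Omega\subset\dC^M$ there is a constant $C$ with the following property.
For every plurisubharmonic $\phi$ on $\Omega$ and every $x\in\Omega$ with
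$\phi(x)=0$, there is a holomorphic function $g$ with $g(x)=1$ and
$\int_\Omega|g|^2e^{-\phi}\le C$.

(iii) \emph{Postselection} \cite{CKR}. There is a probability measure
$\md\sigma$ on the states of $\dC^d$ such that every permutation-invariant state
on $(\dC^d)^{\otimes n}$ is bounded above by
$(n+1)^{d^2}\int\sigma^{\otimes n}\md\sigma$.

\subsection{The plurisubharmonic envelope}

We identify the matrices on $\cH$ with $\dC^M$, where $M=(\dim\cH)^2\le D^2$.
For such a matrix $B$, put
\begin{equation}
  \norm B_j=\eta_j(B^\dagger B)^{1/2},\qquad h(B)=\min_j\norm B_j.
\end{equation}
By Eq.~\eqref{eq:single}, $\norm B_j$ is the maximum of $\norm{B\rho^{1/2}}_2$
over a set of matrices $\rho$ that contains a positive multiple of $\I$. This
set is compact because $\Gamma_j^*(\I)>0$. So $\norm\cdot_j$ is a norm. We fix a
multiple $|\cdot|$ of the Euclidean norm and a constant $\kappa\ge2$ such that
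$|B|\le\norm B_j\le\kappa|B|$ for all $j$. Then $h$ is $\kappa$-Lipschitz.

Let $u$ be the function obtained from $\phi=\ln h$ in (i). Constant maps show
that $u\le\ln h$, and the subharmonicity of $\ln|F(z)|$ gives a lower bound:
\begin{equation}
  |B|\le e^{u(B)}\le h(B)\le\kappa|B|.
  \label{eq:ubounds}
\end{equation}
Hence $u$ is plurisubharmonic. By definition, $\gamma=e^{2u(B_0)}$ with
$B_0=X^{1/2}$. Both $\gamma^n$ and $\eta^{(n)}$ are homogeneous of degree $n$ in
$X$, so we may assume that $\gamma=1$. Then $u(B_0)=0$ and
$1/\kappa\le|B_0|\le1$.

\subsection{From the envelope to polynomials}

The next lemma is a quantitative form of the polynomial approximation of
extremal functions \cite{Siciak}. Its proof follows Demailly's method
\cite{Demailly}.

\begin{lemma}\label{lem:poly}
  Let $\mu_n$ be the maximum of $|p(B_0)|$ over all holomorphic homogeneous
  polynomials $p$ of degree $n$ with $|p|\le h^n$ on $\dC^M$. Then
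  $\mu_n\ge c\,n^{-2M}$.
\end{lemma}

\begin{proof}
  We first note two simple bounds. If $p$ is admissible of degree $\ell$, then
  $\ell^{-1}\ln|p(F(z))|$ is subharmonic and at most $\ln h(F(z))$. Thus
  $\ell^{-1}\ln|p|\le u$, and $\mu_\ell\le1$. Next, the inner product with
  $B_0/|B_0|$ is admissible of degree one, and products of admissible
  polynomials are admissible. Thus $\mu_n\ge\kappa^{\ell-n}\mu_\ell$ for
  $\ell\le n$. In particular $\mu_n>0$, so it suffices to treat large $n$.

  Let $\nu>M$ be an integer. We apply (ii) on the ball $|B|<\kappa+2$, with
  $\phi=2\nu u$ and $x=B_0$. By Eq.~\eqref{eq:ubounds}, the resulting function
  satisfies
  \begin{equation}
    g(B_0)=1,\qquad\int_\Omega|g|^2h^{-2\nu}\le C.
    \label{eq:L2}
  \end{equation}
  Let $g=\sum_\ell g_\ell$ be its expansion into homogeneous polynomials. These
  are orthogonal on spheres around the origin, and $h\le\kappa|B|$. So the
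  convergence of the integral near the origin forces $g_\ell=0$ for
  $\ell\le\nu-M$.

  Now let $|B|=\kappa$, so that $\kappa\le h(B)\le\kappa^2$. On the ball of
  radius $1/\nu$ around $B$ we have $h\le(1+1/\nu)h(B)$. The mean value
  inequality for $|g|^2$ on this ball, together with Eq.~\eqref{eq:L2}, gives
  \begin{equation}
    |g(B)|\le C_1\nu^Mh(B)^\nu.
  \end{equation}
  The same bound holds for each $g_\ell(B)$, since it is a Fourier coefficient
  of $t\mapsto g(e^{it}B)$. For $\ell>\nu-M$ we have
  $h(B)^{\nu-\ell}\le\kappa^M\kappa^{\nu-\ell}$. Therefore
  \begin{equation}
    |g_\ell|\le C_2\nu^M\kappa^{\nu-\ell}h^\ell
  \end{equation}
  on the sphere $|B|=\kappa$, and by homogeneity everywhere. Here $C_2\ge1$ does
  not depend on $\nu$. Evaluating at $B_0$, we obtain
  \begin{equation}
    1\le C_2\nu^M\sum_{\ell>\nu-M}\kappa^{\nu-\ell}\mu_\ell.
    \label{eq:sum}
  \end{equation}

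  Finally, let $s$ be the least integer with $\kappa^s\ge2C_2n^M$, and take
  $\nu=n-s$, which exceeds $M$ for large $n$. Because $\mu_\ell\le1$, the terms
  with $\ell>n$ contribute at most $C_2n^M\kappa^{-s}\le\frac12$ to the right of
  Eq.~\eqref{eq:sum}. In the other terms we use
  $\mu_\ell\le\kappa^{n-\ell}\mu_n$, and find
  \begin{equation}
    \tfrac12\le C_2n^M\kappa^{s+2M}\mu_n\le2C_2^2\kappa^{2M+1}n^{2M}\mu_n.
  \end{equation}
  This proves the lemma.
\end{proof}

\subsection{From polynomials to feasible solutions}

Let $p$ attain $\mu_n$. By Schur-Weyl duality \cite{GW}, we can write
$\cH^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes V'_\lambda$ and
$B^{\otimes n}=\bigoplus_\lambda\pi_\lambda(B)\otimes\I$. The $\pi_\lambda$
restrict to inequivalent irreducible representations of the unitary group, and
permutations act only on the $V'_\lambda$. The dimensions
$d_\lambda=\dim V_\lambda$ satisfy
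$\sum_\lambda d_\lambda^2=\binom{n+M-1}n\le(n+1)^M$.

Since $p(B)$ is linear in $B^{\otimes n}$, it has the form
$\sum_\lambda\Tr[\pi_\lambda(B)T_\lambda]$. We define the permutation-invariant
matrix
\begin{equation}
  \rho=\bigoplus_\lambda\frac{T_\lambda T_\lambda^\dagger}{d_\lambda}
  \otimes\frac{\I}{\dim V'_\lambda}\ge0.
\end{equation}
For a Haar-random unitary $U$ on $\cH$, the Schur orthogonality relations give
\begin{equation}
  \begin{aligned}
    \E|p(UB)|^2&=\sum_\lambda d_\lambda^{-1}\norm{\pi_\lambda(B)T_\lambda}_2^2\\
    &=\Tr[(B^\dagger B)^{\otimes n}\rho].
  \end{aligned}
  \label{eq:Schur}
\end{equation}
Moreover, $|p(B_0)|\le\sum_\lambda d_\lambda^{1/2}
\norm{\pi_\lambda(B_0)T_\lambda}_2$. By the Cauchy-Schwarz inequality,
\begin{equation}
  \Tr(X^{\otimes n}\rho)\ge(n+1)^{-M}\mu_n^2.
  \label{eq:value}
\end{equation}

It remains to check the constraints. Let $\sigma$ be a state on the output space
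of $\Gamma_j$, and put $B=\Gamma_j^*(\sigma)^{1/2}$. Equation~\eqref{eq:single}
gives $h(UB)\le\norm B_j\le1$ for all $U$. So Eq.~\eqref{eq:Schur} implies
\begin{equation}
  \Tr[\sigma^{\otimes n}\Gamma_j^{\otimes n}(\rho)]\le1
  \quad\text{for all states }\sigma.
\end{equation}
The normalized projector onto the top eigenspace of $\Gamma_j^{\otimes n}(\rho)$
is a permutation-invariant state. Applying (iii) to it, we get
$\norm{\Gamma_j^{\otimes n}(\rho)}_\infty\le(n+1)^{D^2}$. Thus
$(n+1)^{-D^2}\rho$ is feasible for $\eta^{(n)}$. By Eq.~\eqref{eq:value} and
Lemma~\ref{lem:poly}, its value is at least $c\,n^{-6D^2}$. This completes the
proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:bipartite}}\label{app:bipartite}

Let $g=\min_\theta k^\theta G_\theta(X)$. The minimum exists by
Eq.~\eqref{eq:Lipschitz}. The map complementary to $\Tr_B$ is $\Tr_A$, so the
constraints of $\eta^{(n)}$ are $\Tr_B(\rho)\le\I$ and $\Tr_A(\rho)\le k^n\I$.
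By Eq.~\eqref{eq:sandwich}, it suffices to prove that
$(\eta^{(n)})^{1/n}\to g$.

The weighted arithmetic-geometric mean inequality for commuting matrices reads
\begin{equation}
  \sigma^{1-\theta}\otimes\tau^\theta\le
  k^\theta\big[(1-\theta)\,\sigma\otimes\I+\theta\,\I\otimes\tau/k\big].
\end{equation}
Applied to $\sigma^{\otimes n}$, $\tau^{\otimes n}$, and $k^n$, it shows that
$\eta^{(n)}\le g^n$.

For the converse, let $\cR$ be the set of real pairs $(a,b)$ for which there are
matrices $\rho_n\ge0$ with $\Tr(X^{\otimes n}\rho_n)\ge1$ and
\begin{equation}
  \norm{\Tr_B\rho_n}_\infty\le e^{na+o(n)},\quad
  \norm{\Tr_A\rho_n}_\infty\le e^{nb+o(n)}
\end{equation}
for all large $n$. This set is convex, because different solutions can be used
on different fractions of the copies. It is stable under increasing $a$ or $b$,
and both coordinates are at least $-\ln(d\norm X_\infty)$ on it.

\begin{lemma}\label{lem:point}
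  For every $\theta\in(0,1)$ there is a point $(a,b)\in\cR$ with
  $(1-\theta)a+\theta b=-\ln G_\theta(X)$.
\end{lemma}

\begin{proof}
  Let $\sigma,\tau$ be optimal in Eq.~\eqref{eq:G}, and write $G=G_\theta(X)$
  and $S=\sigma^{1-\theta}\otimes\tau^\theta$. The map
  $(P,Q)\mapsto P^{1-\theta}\otimes Q^\theta$ is jointly operator concave on
  positive semidefinite matrices \cite{Lieb,Ando}. So the Hermitian matrices
  that lie below $P^{1-\theta}\otimes Q^\theta$ for some states $P,Q$ form a
  convex set. It contains $0$ in its interior and $X/G$ on its boundary. A
  supporting hyperplane at $X/G$ provides a matrix $\rho\ge0$ with
  \begin{equation}
    \Tr[\rho\,(P^{1-\theta}\otimes Q^\theta)]\le1=\Tr(\rho X)/G
  \end{equation}
  for all states $P,Q$. Since $X/G\le S$, equality holds at $(\sigma,\tau)$.
  Varying one of the two states at a time, the equality case of H\"older's
  inequality yields
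  \begin{equation}
    \begin{aligned}
      \Tr_B[\rho\,(\I\otimes\tau^\theta)]&=\sigma^\theta,\\
      \Tr_A[\rho\,(\sigma^{1-\theta}\otimes\I)]&=\tau^{1-\theta}.
    \end{aligned}
    \label{eq:Hoelder}
  \end{equation}
  Hence $\omega=S^{1/2}\rho S^{1/2}$ is a state with the marginals $\sigma$ and
  $\tau$. We can also write $X=G\,S^{1/2}YS^{1/2}$ with $0\le Y\le\I$, and then
  $\Tr(Y\omega)=1$.

  Let $P_n$ project onto the eigenspaces of $\sigma^{\otimes n}$ whose
  eigenvalues lie within a factor $\exp(n^{2/3})$ of $e^{-nH(\sigma)}$, where
  $H$ is the von Neumann entropy. Define $Q_n$ in the same way from $\tau$, and
  put $\Pi=P_n\otimes Q_n$ and $\rho'_n=\Pi\rho^{\otimes n}\Pi$. Chebyshev's
  inequality gives $\Tr(\Pi\omega^{\otimes n})\to1$, and so
  $\norm{\Pi\omega^{\otimes n}\Pi-\omega^{\otimes n}}_1\to0$. As $\Pi$ commutes
  with $S^{\otimes n}$,
  \begin{equation}
    G^{-n}\Tr(X^{\otimes n}\rho'_n)
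    =\Tr(Y^{\otimes n}\Pi\omega^{\otimes n}\Pi)\to1.
  \end{equation}
  Let $\Delta=H(\tau)-H(\sigma)$. We have
  $Q_n\le e^{n\theta H(\tau)+o(n)}(\tau^\theta)^{\otimes n}$, so
  Eq.~\eqref{eq:Hoelder} gives
  \begin{equation}
    \begin{aligned}
      \Tr_B\rho'_n&\le e^{n\theta H(\tau)+o(n)}P_n(\sigma^\theta)^{\otimes n}P_n\\
      &\le e^{n\theta\Delta+o(n)}\I.
    \end{aligned}
  \end{equation}
  In the same way, $\Tr_A\rho'_n\le e^{-n(1-\theta)\Delta+o(n)}\I$. The matrices
  $2G^{-n}\rho'_n$ thus show that $a=\theta\Delta-\ln G$ and
  $b=-(1-\theta)\Delta-\ln G$ define a point of $\cR$, as required.
\end{proof}

We claim that $(a_0,b_0)=(-\ln g,\ln k-\ln g)$ lies in the closure of $\cR$. If
not, it is strictly separated from $\cR$ by a linear functional. The
coefficients of this functional are nonnegative, so we may write it as
$(1-\theta)a+\theta b$ with $\theta\in[0,1]$. Since both coordinates are bounded
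below on $\cR$, the separation stays strict when $\theta$ is moved slightly
towards $\frac12$. We may thus assume $0<\theta<1$. Lemma~\ref{lem:point} then
gives $\theta\ln k-\ln g<-\ln G_\theta(X)$, which contradicts the definition
of $g$.

Consequently, $(a_0+\varepsilon,b_0+\varepsilon)\in\cR$ for every
$\varepsilon>0$. The corresponding matrices $g^ne^{-2n\varepsilon}\rho_n$ are
feasible for $\eta^{(n)}$ when $n$ is large. Hence
$\eta^{(n)}\ge g^ne^{-2n\varepsilon}$ for large $n$, which proves
Theorem~\ref{thm:bipartite}.

\end{document}
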